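# The Self-Play Guarantee of Iterated Gradient Ascent Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Riley, Bowling, and Blum showed that continuous-time Iterated Gradient Ascent (IGA) has bounded regret, and asked whether two players who both use it are assured a Nash equilibrium value. In this paper, we show that no algorithm can tell in which games they are. From any counter machine we construct a two-player game, with rewards in $[0,1]$, that is solvable by iterated strict dominance. If the machine halts, IGA reaches the equilibrium from *every* starting point, and both players earn nearly 1. If it does not, then from all but a small fraction of starting points IGA abandons the equilibrium actions, and both earn nearly 0. Hence no computable solution concept can describe, even approximately, what IGA guarantees in self-play.

## 1 Introduction

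A learning algorithm for matrix games is usually judged by two guarantees, one against arbitrary opponents and one in self-play. Singh, Kearns, and Mansour (2000) proved that in two-action games, two gradient learners earn a Nash equilibrium value on average. Zinkevich, Riley, Bowling, and Blum (n.d.) extended the algorithm, which they call Iterated Gradient Ascent, to any number of actions. They proved that its total regret is bounded, and that its average strategies approach the Nash equilibria if play stays completely mixed. They conjectured convergence in general, and asked for a proof that each player receives at least its lowest Nash equilibrium value.

Counterexamples are easy to give today, and we show one below. The question behind the conjecture remains: given a game, what does IGA guarantee in self-play? Recent work has produced increasingly sharp bounds on this guarantee. We show that every computable bound must fail badly on some game. This is so even among games solvable by iterated strict dominance, where the Nash and correlated equilibria are unique and trivial to find.

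The rest of this section fixes the definitions.

### 1.1 Iterated Gradient Ascent

Consider one player in a finite two-player game. Let $x_i$ be the probability of its action $i$, and let $g_i$ be the expected reward of $i$ against the opponent's current mixed strategy. Write $a_+=\max(a,0)$. Under IGA, for almost every time,

$$
\dot x_i=\begin{cases} g_i-\lambda & \text{if } x_i>0,\\ (g_i-\lambda)_+ & \text{if } x_i=0,\end{cases}\tag{1}
$$

where $\lambda=\lambda(t)$ makes the player's velocities sum to zero. This is the gradient projected onto the tangent cone of the simplex. In self-play both players follow (1), each with its own $\lambda$. A projected Lipschitz vector field on a convex polyhedron has a unique solution from each starting point, and the solution depends continuously on that point (Dupuis & Nagurney, 1993).

We say that $x_i$ is the *reflection* of the function $D=g_i-\lambda$. For $s\le t$,

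$$
x_i(t)=\max\Big\{x_i(s)+\int_s^t D,\ \ \max_{s\le r\le t}\int_r^t D\Big\}.\tag{2}
$$

In particular, replacing $D$ by $D'$ changes $x_i(t)$ by at most $\int_s^t|D-D'|$.

### 1.2 The Guarantee in Self-Play

**Definition 1** *The guarantee of IGA to a player with reward function $u$ is*

$$
V=\inf_{(x(0),y(0))}\ \liminf_{T\to\infty}\ \frac1T\int_0^T u(x(t),y(t))\,dt .
$$

Because regret is bounded, the average joint distribution approaches the distributions that are marginal best responses for both players. These are now usually called coarse correlated equilibria. So $V$ is at least the player's lowest value among them, which a linear program computes.

**Game 1**

| | 1 | 3 | 5 | $h$ |
|---|---|---|---|---|
| **0** | 0, 1 | −1, −1 | 1, 0 | 0, 1/4 |
| **2** | 1, 0 | 0, 1 | −1, −1 | 0, 1/4 |
| **4** | −1, −1 | 1, 0 | 0, 1 | 0, 1/4 |
| $h$ | 1/4, 0 | 1/4, 0 | 1/4, 0 | 2, 2 |

The guarantee can be below every Nash equilibrium value. Game 1 adds an outside option to a cycle in the manner of Shapley (1964) and Viossat (2008). Count actions modulo 6. If a numbered action $k$ is used in a Nash equilibrium, it earns a positive reward, so $k-1$ is used too. Then all six earn positive rewards, although each player's three rewards sum to zero. Thus $(h,h)$ is the only Nash equilibrium.

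Now start one player on $k$, and split the other evenly between $k-1$ and $k+1$. The second arrives at $k+1$ at time 1. The first starts toward $k+2$ at time $1/3$ and is halfway there at time $5/3$, when the pattern repeats with the roles exchanged. Throughout, $\lambda\ge1/3$ for both players. So $h$ is never used, and neither player earns more than 1.

## 2 Related Work

### 2.1 Guarantees for Gradient Ascent

The regret bound of Zinkevich et al. comes from a quadratic potential, and Zinkevich (2003) carried it over to discrete time. Richer potentials give stronger guarantees. Ahunbay and Bichler (2025) use quadratic potentials to define semicoarse correlated equilibria, which can be computed by linear programming. Ahunbay, Zheng, and Lin (2026) use cubic potentials in first-price auctions. Soleymani, Farina, and Jaillet (2026) treat deviations generated by general smooth potentials. Our theorem limits how far such methods can go.

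On the negative side, Ahunbay and Bichler, following Viossat, note that gradient dynamics can avoid every action used in a correlated equilibrium. Sandholm, Dokumacı, and Lahkar (2008) show that strictly dominated actions can survive under (1), and our construction relies on this phenomenon. In contrast, continuous-time regularized learning, including exponential weights, eliminates iteratively dominated actions (Mertikopoulos & Sandholm, 2016). It therefore converges in every game of our theorem.

### 2.2 Undecidability

The closest result for games is that of Andrade, Frongillo, and Piliouras (2023). They show that replicator dynamics simulates a Turing machine from specially constructed starting points. A simulation of this kind does not settle the guarantee. Even when the machine halts, other trajectories may encode nonsense and run forever.

Hooper (1966) overcame this difficulty for Turing machines, by proving it undecidable whether a machine halts from every configuration. Blondel, Bournez, Koiran, and Tsitsiklis (2001) deduced that global stability is undecidable for discrete-time saturated linear systems. We follow their plan. Section 4 uses Hooper's idea of recursive restarts, the encoding of stacks by real numbers (Moore, 1990; Siegelmann & Sontag, 1995), and the reversible simulation of Bennett (1973).

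The new work is in Sections 5 and 6. There we make the continuous flow (1) perform exact arithmetic, and we show that failure to converge from any start forces an exact infinite computation.

## 3 Relating Nash Equilibria to Halting

It is undecidable whether a two-counter machine halts when started with both counters at zero (Minsky, 1967).

**Theorem 1** *There is an algorithm that, given a two-counter machine $M$ and a rational $\varepsilon\in(0,1/2)$, outputs a two-player game with rational rewards in $[0,1]$ and the following properties.*

*(a) Iterated elimination of strictly dominated actions leaves one joint action $(h,h)$. It pays each player at least $1-\varepsilon$.*

*(b) If $M$ halts, then from every starting profile IGA arrives at $(h,h)$ in finite time and stays there.*

*(c) If $M$ does not halt, there is an open set of starting profiles from which both players eventually give $h$ probability zero forever, and then earn at most $\varepsilon$. This set contains the uniform profile and has normalized Lebesgue measure at least $1-\varepsilon$.*

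By (a), $(h,h)$ is the only Nash equilibrium and the only correlated equilibrium. Two corollaries follow, since an algorithm contradicting either would decide halting.

**Corollary 1** *Each of these properties of a dominance-solvable two-player game is undecidable:*

- *IGA converges to a Nash equilibrium from every start.*
- *Its average strategies do so from every start.*
- *Each player's guarantee is at least its lowest Nash equilibrium value.*

*The same is true if a set of starts of measure zero is disregarded.*

**Corollary 2** *Suppose an algorithm outputs, for every game, a valid rational lower bound on $V$. Then for every rational $\varepsilon\in(0,1/2)$ there is a game with rewards in $[0,1]$ on which it outputs at most $\varepsilon$, although $V\ge1-\varepsilon$.*

For instance, call a polynomial $P(x,y)$ a certificate for the value $v$ if $u+dP/dt\ge v$ at every profile. Integration then gives $V\ge v$. Whether some $v>\varepsilon$ has a certificate of a given degree is decidable (Tarski, 1951). So for any degree bound computable from the game, some game with $V\ge1-\varepsilon$ has no such certificate.

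To prove the theorem, we first turn $M$ into a map that has a bounded orbit exactly when $M$ does not halt. We then build a game in which IGA iterates this map.

## 4 Stack Machines and Shears

### 4.1 Halting From Every Configuration

A *stack machine* has finitely many states and finitely many stacks. Each stack holds an infinite sequence over a finite alphabet. In each nonhalting state, the machine inspects the top of one stack, determined by the state. The state and the symbol select an *instruction*. The instruction pops that symbol, pushes a symbol on some stack, or leaves the stacks alone, and it sets a new state. A *configuration* is any state together with any contents of the stacks.

**Lemma 1** *From $M$ one can compute a stack machine $M^*$ and a configuration $\sigma_0$ whose stacks are constant sequences. If $M$ halts, then $M^*$ halts from every configuration. Otherwise $M^*$ runs forever from $\sigma_0$.*

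Three stacks hold copies of $M$, one above another. Two hold the counters in unary, and the third holds a log of the steps taken. We use four operations, each consisting of boundedly many instructions:

- *Open* pushes markers that begin a new copy in the initial configuration of $M$.
- *Advance* performs and logs one step of the top copy. If that copy halts, so does $M^*$.
- *Retract* undoes the last logged step.
- *Close* removes the markers.

There are two further stacks, over the symbols `*` and `#`, and a stack of return addresses. Any symbol that makes no sense for the current operation causes $M^*$ to halt.

The machine runs the procedure below, in which X and Y are the two further stacks. Their roles are kept in the state and are exchanged at each call and each return. The command `check` halts unless the top of X is `*`.

```
P(X,Y):
  push # on Y; open;
  /* Loop A */
  while top(X) is * { call P(Y,X); check; move * from X to Y; advance; }
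  /* Loop B */
  while top(Y) is * { move * from Y to X; retract; call P(Y,X); check; }
  pop Y; close; return;
```

Let $|X|\le\infty$ be the number of consecutive stars at the top of X. The *size* of a call to P(X,Y) is the value of $|X|$ on entry. Let $\nu\ge1$ be the running time of $M$, possibly infinite.

A call of finite size $s<\nu$ returns with all stacks restored. This follows by induction, since its subcalls have sizes $0,\dots,s-1$ and then $s-1,\dots,0$. If $\nu$ is finite, a call of size at least $\nu$ advances a fresh copy $\nu$ times and halts. If $\nu=\infty$, a call of infinite size runs forever, which gives $\sigma_0$.

Now let $\nu$ be finite, and suppose that $M^*$ runs forever from some configuration. Every call it makes must have size less than $\nu$, and so returns with the stacks unchanged.

The invocation in which the run begins cannot remain in Loop A, because there $|Y|$ grows and is the size of each call. It cannot remain in Loop B either, because $|Y|<\nu$ at the first call there and then decreases. So it returns to an earlier invocation. The same reasoning applies to that one, and so on forever.

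Suppose one of these invocations returns with $|X|=s$. The next resumes with $|Y|=s$ and, because of `check`, with $|X|\ge1$. Moving stars preserves $|X|+|Y|$, and Loop B ends with $|Y|=0$. So this invocation returns with $|X|\ge s+1$. Eventually an invocation resumes with $|Y|\ge\nu+1$. Its next call has size at least $\nu$, a contradiction. ■

### 4.2 Shears

**Definition 2** *A shear of $\mathbb R^d$ is a map that adds $w\,\ell(z)_+^2$ to one coordinate $z_i$, called its target. Here $w$ is rational, and $\ell$ is a rational affine function that does not involve $z_i$.*

**Lemma 2** *From $M$ one can compute a composition $\Phi$ of shears, a rational point $z^0$, and an integer $B$. If $M$ halts, then $\Phi$ has no bounded forward orbit. Otherwise the orbit of $z^0$, including the values after each individual shear, stays in $[-B,B]^d$.*

Add a history stack to $M^*$, on which every instruction also pushes its own name. Number the states by integers. Represent symbols by even digits in a large even base $b$, and a stack $a_1a_2\cdots$ by $\sum_j a_jb^{-j}$. A configuration becomes a vector $v$.

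Let $W$ be the set of vectors whose state coordinate is a nonhalting state, and in which each stack coordinate lies in $[a/b,(a+1)/b]$ for some symbol $a$ of that stack. Pushing $a$ is the map $s\mapsto(a+s)/b$, and popping $a$ is its inverse. So one step of the machine is a map $\Psi$ on $W$, given by one invertible affine map per instruction.

An orbit of $\Psi$ that stays in $W$ describes an infinite run. Indeed, a pop exactly undoes the matching push. As initial stack contents we take the digits that the orbit uncovers, continued arbitrarily.

We use two combinations of shears. The first is

$$
2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2 ,
$$

which is 0 for $t\le0$, is 1 for $t\ge1$, and lies strictly between them otherwise. Sums and differences of rescaled copies give, for each coordinate $j$, a function $\chi_j:\mathbb R\to[0,1]$ that equals 1 exactly on the values allowed in $W$. The second is

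$$
\tfrac12\big[(g+1+\ell)_+^2-(g+1)_+^2-(g+\ell)_+^2+g_+^2\big],
$$

which equals $\ell$ if $g\ge|\ell|$ and equals 0 if $g\le-1-|\ell|$. Take a difference of two such expressions with steep affine functions $g$. On a bounded set, it equals $\ell$ when a given affine form lies in a given interval, and equals 0 when the form is at least $1/b$ away from that interval.

On $W$, each instruction is recognized by a test of this kind, applied to twice the state coordinate plus the stack coordinate that the instruction inspects. On $\Psi(W)$, the last instruction is recognized by such a test on the history coordinate.

Let $z=(v,v',e)$, where $v'$ has the same length as $v$ and $e$ is a scalar. The map $\Phi$ performs these steps in order:

1. Add $\|v'\|^2+\sum_j(1-\chi_j(v_j))$ to $e$.
2. Add $\Psi(v)$ to $v'$, and then subtract $\Psi^{-1}(v')$ from $v$.
3. Add $v'$ to $v$, and then subtract $v$ from $v'$.

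Step 1 is a composition of shears that is exact for all $z$. Steps 2 and 3 are implemented by the second combination, and are exact whenever initially $v\in W$ and $v'=0$. In that case $\Phi(v,0,e)=(\Psi(v),0,e)$. In every other case $e$ strictly increases.

If $M$ does not halt, let $z^0$ encode $\sigma_0$, with a constant history and with $v'=0$, $e=0$. This point is rational, and $B$ can be computed because $W$ is bounded. Both are defined in the same way if $M$ halts.

Finally, suppose some orbit is bounded. Along it, the increments of $e$ tend to zero. By continuity, they are all zero along the orbit of any of its limit points. That orbit gives an orbit of $\Psi$ within $W$, so $M$ does not halt, by Lemma 1. ■

## 5 Constructing the Game

It is convenient to let each player's probabilities sum to a number $S$ instead of 1, and to call them *masses*. Each action gets a *payoff* that is an affine function of the opponent's masses, and the masses follow (1). We return to probabilities at the end of Section 6. The name of an action, or of a set of actions, also denotes its mass.

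### 5.1 The Clock

Six actions keep time. The row player owns $c_1,c_3,c_5,c_6$, and the column player owns $c_2,c_4$. The payoffs of $c_1,\dots,c_6$ are

$$
1-\alpha c_4,\quad c_1-1,\quad c_2-2,\quad 3c_3-16,\quad 176-c_4,\quad 160-c_4.\tag{3}
$$

An *$\eta$-clock* is a path whose coordinates are the reflections of these six functions plus measurable errors of absolute value at most $\eta$. It is *ready* when $c=(0,0,0,200,0,0)$. For $a\in[3,4]$, define

$$
F^a(c)=\frac{c_5}{8}-a\Big(1+\frac{c_5-c_6}{8}\Big)+a^2+1000c_3 .
$$

**Lemma 3** *There are an integer $\alpha\ge30$ and a rational $\eta\in(0,1/4)$ such that every $\eta$-clock has these properties.*

*(a) Once ready, it is next ready between 50 and 60 time units later. Meanwhile all coordinates are below 3000, and every $F^a$ is at least $3/4$, except possibly from time 3.5 to time 6.5 of the cycle.*

*(b) If all coordinates start at most $\eta$, it becomes ready. Until then all coordinates are below 3000 and every $F^a$ is at least $3/4$.*

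*(c) If all coordinates remain at most 3001, it becomes ready.*

We first follow the path without errors, starting from the ready state.

*First stage.* The mass $c_4$ falls at rate 16. Let $\theta$ be the time since it passed 176, which is the cycle time minus $3/2$. Until $\theta=11$, we have $c_5=8\theta_+^2$ and $c_6=8(\theta-1)_+^2$. Thus $F^a\ge4$ for $\theta\le1$, and $F^a=(\theta-a)^2$ for $1\le\theta\le11$.

*Second stage.* Now $c_4=0$. Let $t$ be the time since $\theta=11$. Up to $O(1/\alpha)$,

$$
c_1=t,\qquad c_2=(t-1)_+^2/2,\qquad c_3=(t-3)_+^2(t+3)/6 .
$$

This lasts until $t=5$, when $c_2=8$, $c_3=16/3$, and $c_5=1848$. Each $F^a$ increases at rate $22-2a$.

*Third stage.* Let $s$ be the time since $c_3$ reached $16/3$. For $s\le1$ we have $\dot c_3\ge5$, and so $c_4\ge7s^2$. Hence $c_1$ reaches zero by $s=O(\alpha^{-1/3})$. Up to errors of that order, for $s\le 8$,

$$
c_2=8-s,\qquad c_3=\tfrac{16}{3}+6s-\tfrac12s^2,\qquad c_4=9s^2-\tfrac12s^3 .
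$$

For $s=8+t$ with $0\le t\le32/3$,

$$
c_2=0,\qquad c_3=\tfrac{64}{3}-2t,\qquad c_4=320+48t-3t^2 .
$$

Since $c_4>176$ from $s=6$ on, we have $c_6\le c_5\le1848+6\cdot176=2904$. Also

$$
\int_0^{17}c_4\,ds=5119>1848+17\cdot176,
$$

so $c_5$ and $c_6$ vanish by $s=17$. Until then $c_3\ge3$, which makes $F^a\ge1$. Afterwards $F^a\ge a^2-a\ge6$.

*Fourth stage.* Only $c_4$ is positive. It falls from $1472/3$ to 200, and the clock is ready again.

Fix $\alpha$ so large that the errors in these formulas are negligible. The cycle then has length close to $163/3$. The path from the origin begins with the second stage, with smaller $c_5$ and $c_6$. It satisfies the same bounds and joins the cycle in the third stage.

Next consider the errorless path from any point of $[0,3001]^6$ with $c_4\ge170$. The mass $c_1$ vanishes within one time unit, and stays at zero as long as $c_4\ge1$. From then on $c_2$ falls at rate 1 until it vanishes. The mass $c_4$ falls only when $c_3<16/3$, and at rate at most 16.

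While $c_2>2$, the mass $c_3$ gains at least $t^2/2$ in the first $t$ units, so it is below $16/3$ for less than 4 units. Once $c_2\le2$ and $c_3\le16/3$, both vanish within $2+8/3<5$ units. Thus $c_4$ loses at most $16(1+4+5)=160$ before $c_1=c_2=c_3=0$, and the first four coordinates then join the cycle.

On the cycle, $c_5$ and $c_6$ spend a fixed time at zero with payoffs below $-1$. So any gap between them and their values on the cycle shrinks by a fixed amount per cycle until it is gone. The whole path therefore joins the cycle within a bounded time.

Now allow errors. By (2) and Gronwall's inequality, an $\eta$-clock stays within $O(\eta)$ of the errorless path over any fixed time. In the fourth stage, five coordinates are at zero with payoffs at most $-1$. For small $\eta$ these coordinates of the $\eta$-clock are driven exactly to zero, so it passes exactly through the ready state. This proves (a) and (b). For (c), observe that $c_4\ge170$ at some time, since otherwise $c_5$ would grow without bound. ■

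### 5.2 Actions and Payoffs

Let $\Phi$ consist of $r$ shears of $\mathbb R^d$, the $k$th having weight $w_k$ and affine function $\ell_k$. A *group* is a set of $L$ identical actions.

The *ordinary* actions are the clock actions, the row groups $G_i^+,G_i^-$ for $0\le i\le d$, the column groups $H^+,H^-$, and the column *pulses* $p_1,\dots,p_r$. The row groups store the *registers*

$$
z_i=z_i^0+G_i^+-G_i^-\qquad(1\le i\le d).
$$

Each player also has *alarm* actions, namely several *guards* and an *exit* $h$, and $J$ identical *filler* actions. In the table, $m$ is the opponent's total alarm mass and $f$ is the opponent's total filler mass. Put

$$
n=2L,\quad N=(d+1)n,\quad \rho=\frac{16n}{n+1},\quad \theta_0=\frac{16(N+1)}{\rho N},\quad \theta_k=3+\frac kr\ \ (1\le k\le r).
$$

| Owner | Action | Payoff |
|---|---|---|
| both | clock actions | as in (3), but $c_5$ and $c_6$ use $\tilde c_4$ in place of $c_4$ |
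| row | member of $G_0^\pm$ | $\pm m/n-f$ |
| row | member of $G_i^\pm$, $i\ge1$ | $\pm R_i/n-f$ |
| column | member of $H^\pm$ | $\pm m/n$ |
| column | pulse $p_k$ | $\frac{n+2}{n+1}\big(\ell_k(z)-KF_k\big)-\frac{16}{n+1}$ |
| both | guard of an opposing group $G$ | $\Omega\varphi-1$, with $\varphi=3-G-f$ |
| both | guard of an opposing clock action $c_j$ | $\Omega\varphi-1$, with $\varphi=c_j-3000$ |
| both | exit $h$ | $\Omega' m-1$ |
| both | filler | $-1/2$ |

Here

$$
\tilde c_4=c_4+\frac1{n+1}\sum_kp_k,\qquad R_i=\frac{4K}{9}\sum_{k\text{ with target }z_i}w_kp_k,
$$

$$
F_k=\frac2\rho\Big(c_5+\frac{c_5+c_6}{N}\Big)-\theta_k\Big(\theta_0+\frac{c_5-c_6}{8}\Big)+\theta_k^2+1000c_3 .
$$

The coefficients of $F_k$ are bounded for all $L$, and tend to those of $F^{\theta_k}$ as $L\to\infty$.

### 5.3 Choosing the Constants

The constants $\alpha$ and $\eta$ do not depend on $M$. The others are computed in the order below. The bounds $\Gamma_1,\Gamma_2,\Gamma_3$ are to hold for both players, all profiles, and all $L$ and $J$, with the term $-f$ in the row groups omitted. Such bounds exist because each member of a group has a payoff of order $1/L$.

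1. $S=12000+(2d+2)(B+4)$.
2. $Q$ bounds every $|\ell_k(z)|$ when $\|z-z^0\|_\infty\le S$, and $K=16r^2(Q+S+1)^3$.
3. $\Gamma_1\ge1$ bounds the sum of the absolute payoffs of a player's ordinary actions, and $\Omega=2(1+\Gamma_1+60\Gamma_1S)$.
4. $\Gamma_2-1\ge\Gamma_1$ bounds that sum with the guards included, and $\Omega'=20(1+\Gamma_2+80\Gamma_2S)$.
5. $\Gamma_3$ bounds the sum with the exit included too.
6. $L$ is so large that $(\Gamma_1+S)/L\le\eta$, that $0<S/(L/2-\Gamma_3)\le\eta/1000$, and that $|F_k-F^{\theta_k}|\le1/4$ on $[0,3001]^6$.

The number $J$ is chosen last, in Lemma 8.

## 6 IGA in the Constructed Game

### 6.1 Quiet Play

**Definition 3** *Play is quiet during an interval if all alarm and filler masses are zero, and every member of every group moves with velocity $g_i-\lambda$.*

In quiet play, the payoffs of a player's group members sum to zero. Their total velocity is therefore $-N\lambda$ for the row player and $-n\lambda$ for the column player.

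If $\lambda>0$, each other action gains mass at rate at most $|g_i|$. If $\lambda<0$, each loses mass at rate at most $|g_i|$. Hence $|\lambda|\le\Gamma_1/L$. Since also $|\tilde c_4-c_4|\le S/L$, the six clock actions form an $\eta$-clock.

**Lemma 4** *Suppose play is quiet for a cycle of the clock. Then all pulses are zero at its end. If they are also zero at its beginning, the registers move from $z$ to exactly $\Phi(z)$. In that case the shears are performed one at a time, each moving its target monotonically, and the total pulse mass never exceeds 1.*

Outside the period from time 3.5 to time 6.5, Lemma 3 gives $F_k\ge1/2$. Each pulse then has payoff below $-(S+2)$. So it vanishes within one time unit and cannot restart. This proves the first claim, and it remains to follow the first 7 time units.

During this time $c_1=c_2=c_3=0$ and $c_4>0$. For the column player, $\dot c_4=-16-\lambda$ and $n\lambda=\dot c_4+\sum_k\dot p_k$. Eliminating $\lambda$ shows that $\tilde c_4$ falls at rate exactly $\rho$, whatever the pulses do. Measure time by $\theta$, where $\tilde c_4=176-\rho\theta$.

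The payoffs of $c_5$ and $c_6$ are $\rho\theta$ and $\rho\theta-16$, and for the row player $N\lambda=\dot c_5+\dot c_6$. So $c_5$ leaves zero at $\theta=0$. While $c_6=0$ we have $\lambda=\rho\theta/(N+1)$. Hence $c_6$ leaves zero at $\theta=\theta_0$, when $c_5=8\theta_0$. For $\theta\ge\theta_0$,

$$
c_5+\frac{c_5+c_6}{N}=\frac{\rho\theta^2}{2},\qquad c_5-c_6=16\theta-8\theta_0 .
$$

Substitution gives $F_k=(\theta-\theta_k)^2$ exactly. This covers the period from time 3.5 to time 6.5.

Call $|\theta-\theta_k|<1/(2r)$ the $k$th *slot*. The slots are disjoint. Outside its slot, $p_k$ has payoff below $-1$ and cannot leave zero.

Suppose all pulses are zero when the $k$th slot begins. During the slot only the target of the $k$th shear changes, so $q=\ell_k(z)$ is constant. Let $g$ be the payoff of $p_k$. While $p_k$ moves, the column player has $\lambda=(g-16)/(n+2)$, and so

$$
g-\lambda=q-K(\theta-\theta_k)^2 .
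$$

While $p_k$ rests at zero, $\lambda=-16/(n+1)$, and $g-\lambda$ has the sign of the same expression. Thus $p_k$ is the reflection of $q-K(\theta-\theta_k)^2$.

If $q\le0$, it stays at zero. Otherwise put $s=\sqrt{q/K}<1/(4r)$ and $t=\theta-\theta_k$. Then

$$
p_k=\frac K3(t+s)^2(2s-t)\qquad(-s\le t\le2s),
$$

and $p_k$ is zero at other times. The pulse ends within its slot. Its height is $4Ks^3/3\le1$, and its integral is $9q^2/(4K)$. Since $\dot z_i=R_i$, the target changes by exactly $w_kq_+^2$. ■

### 6.2 Fillers and Alarms

The next three lemmas do not assume quiet play.

**Lemma 5** *On every trajectory, the fillers vanish in finite time and never return. If the largest column filler has mass $a$, the column fillers vanish within time $4a+\eta/1000$. Once they have, the same bound applies to the row fillers.*

Consider the column player, or the row player once the term $-f$ is zero. If $\lambda\ge-1/4$, every positive filler falls at rate at least $1/4$.

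If $\lambda<-1/4$, each of the at least $2L$ other actions has velocity at least $g_i+1/4$. The fillers together then fall at rate at least $L/2-\Gamma_3$. They share one payoff, so none of them rises.

In neither case does a filler gain mass. Adding the times that can be spent in the two cases gives the bound. ■

**Lemma 6** *Suppose the fillers have vanished and some player's alarm mass is at least $1/10$. Then play arrives at $(h,h)$ in finite time and stays there.*

A player's alarm mass falls at rate at most $\Gamma_2$. Indeed, if $\lambda\ge0$, the ordinary actions gain at rate at most $\Gamma_1$. If $\lambda<0$, each alarm action has velocity at least its payoff. So the given alarm mass stays at least $1/20$ for time $1/(20\Gamma_2)$.

Against an alarm mass of at least $1/20$, the exit earns at least $\Gamma_2+80\Gamma_2S$, and no other action earns more than $\Gamma_2$. The exit then gains at rate at least $40\Gamma_2S$ until it holds all the mass. This is immediate if $\lambda\le\Gamma_2+40\Gamma_2S$. Otherwise every other positive mass falls at least that fast, and none rises.

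So the opponent reaches $h$ within the first half of the interval. The first player follows within the second half. The profile $(h,h)$ is a strict equilibrium, and hence a rest point. ■

**Lemma 7** *Suppose the fillers have vanished and both alarm masses stay at most $1/10$ forever. Then every group always has mass above 2, and every clock action has mass below 3001.*

We first show that ordinary masses cannot move far in a short time. Fix a player and times $t_0\le t\le t_0+1/(20\Gamma_1)$. For each ordinary action, let $\tilde x_i$ be the reflection of $-\lambda$ alone, started from $x_i(t_0)$. By (2), $\sum_i|x_i-\tilde x_i|\le1/20$. The total ordinary mass lies in $[S-1/10,S]$, so $\sum_i\tilde x_i$ stays within $3/20$ of its initial value.

Let $t_1\in[t_0,t]$ maximize $\int_{t_0}^{t_1}\lambda$. By (2), every $\tilde x_i(t_1)$ is at most both $\tilde x_i(t_0)$ and $\tilde x_i(t)$. Therefore

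$$
\sum_i|x_i(t)-x_i(t_0)|\le\frac3{20}+\frac6{20}+\frac1{20}=\frac12 .
$$

Now suppose some guard has $\varphi\ge1$ at time $t_0$. Then $\varphi\ge1/2$ for time $1/(20\Gamma_1)$. During that time, the guard's velocity is at least $\Gamma_1+60\Gamma_1S-\lambda$. The largest ordinary mass of the guard's owner is positive, so its velocity is at most $\Gamma_1-\lambda$. The difference between these two masses therefore grows by at least $3S$, which is impossible. So $\varphi<1$ for every guard at all times. ■

### 6.3 Starting the Computation

**Lemma 8** *One can compute $J$ and an open set $U$ of profiles, containing the uniform profile and of measure at least $1-\varepsilon$, with the following property. From each start in $U$, play reaches a state in which:*

- *all fillers, alarms, and pulses are zero;*
- *each clock mass is at most $\eta$;*
- *all members of the row groups have equal masses;*
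- *all members of the column groups have masses within $1/L$ of each other.*

Let $U$ consist of the profiles in which every mass is less than $\delta$. Here $\delta$ is small in terms of the constants of Section 5.3, and $J$ is chosen afterwards.

In a uniformly random strategy with $j$ actions, some mass reaches $\delta$ with probability at most $j(1-\delta/S)^{j-1}$. So for large $J$, the set $U$ has the required measure and contains the uniform profile. Take also $J>4(\Gamma_3+NS)$. Then both players always have $\lambda\ge-3/4$, since otherwise the fillers would gain mass faster than the other actions could lose it.

Put $\tau=4\delta+\eta/1000$. By Lemma 5, the column fillers vanish by time $\tau$. Until then each row filler grows at rate at most $1/4$, so the row fillers vanish by time $3\tau$. Clock masses grow at rate at most 177 while they are small. For small $\delta$, they therefore stay at most $\eta$ until time $3\tau$, and each pulse has payoff below $-1$ throughout.

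As long as every guard has $\varphi\le0$ and both alarm masses are at most $1/(8\Omega')$, each alarm action has payoff at most $-7/8$. These conditions hold initially. So the alarms and pulses fall at rate at least $1/8$ and vanish by time $8\delta$.

The total filler masses change at rates bounded independently of $\delta$ and $J$. For small $\delta$ they exceed $S/2$ until time $8\delta$. This keeps every $\varphi$ negative. It also makes the term $-f$ drive every member of the row groups exactly to zero by that time.

From then on, all members of the row groups have the same payoff, and so the same mass. The members of the column groups have differed by at most $2\delta\le1/L$, and now also share a payoff. Thus the mass that leaves the fillers is divided almost equally among a player's groups. By the choice of $S$, this keeps $G+f>3$ in every guard. So the alarms and pulses stay at zero until the fillers are gone.

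All requirements on $\delta$ and $J$ are explicit inequalities, so both can be computed. ■

**Proof of Theorem 1:**

We first convert to probabilities. If action $i$ has payoff function $g_i$, define its reward against the opposing action $j$ as

$$
\frac\varepsilon2+(1-\varepsilon)\,\mathbf 1[j=h]+\frac{\kappa}{S}\,g_i(Se_j),
$$

where $Se_j$ puts all mass on $j$. Choose a rational $\kappa>0$ so that the last term is at most $\varepsilon/2$ in absolute value.

The first two terms do not depend on $i$, so they affect neither dominance nor (1). Ostrovski and van Strien (2014) use terms of this kind for fictitious play. Thus IGA in this game is the process studied above, with masses divided by $S$ and time rescaled. Rewards lie in $[0,1]$. They are at least $1-\varepsilon$ against $h$, and at most $\varepsilon$ against any other action.

*Part (a).* Eliminate actions in the following order.

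1. A member of $H^+$ dominates the column fillers. Then a member of $G_0^+$ dominates the row fillers.
2. The action $c_5$ dominates $c_1$.
3. In turn, $c_2$, $c_3$, and $c_4$ are left with the constant payoffs $-1$, $-2$, and $-16$. Each is dominated by a member of $H^+$ or $G_0^+$.
4. Now $c_5$ earns at least 175, and dominates every member of the row groups.
5. The guard of a row group now earns $3\Omega-1$, and dominates every ordinary column action.
6. The column player has only alarm actions left, so the row exit dominates every other row action. Then the column exit dominates the guards.

*Part (b).* Suppose some trajectory never arrives at $(h,h)$. We show that $M$ does not halt.

Let $Z$ be the set of profiles without filler mass from which both alarm masses stay at most $1/10$ forever. It is compact and forward invariant. By Lemmas 5 and 6, it is nonempty. By Birkhoff's recurrence theorem, every nonempty compact forward invariant set contains a point whose trajectory returns arbitrarily close to it at arbitrarily late times. Consider such a trajectory in $Z$. Any continuous function of the profile that is monotone along it must be constant.

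Two members of a group have the same payoff, so by (1) the distance between their masses never increases. It is therefore constant. By Lemma 7, each group always has a member of positive mass, which moves with velocity $g_i-\lambda$. So all members do.

It follows that the derivative of $G_0^+-G_0^-$ is the column alarm mass, and the derivative of $H^+-H^-$ is the row alarm mass. Both differences are monotone, and hence constant. So both alarm masses are always zero, and play is quiet forever.

By Lemmas 7 and 3, the clock becomes ready and then cycles. By Lemma 4, each cycle after the first applies $\Phi$ to the registers. The registers stay within $S$ of $z^0$, so $\Phi$ has a bounded orbit. By Lemma 2, $M$ does not halt.

*Part (c).* Suppose $M$ does not halt, and start in $U$. In the state given by Lemma 8, $z=z^0$ exactly and every group member has positive mass. The alarms and fillers have payoffs at most $-1/2$, which is less than $\lambda$. So play becomes quiet.

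As long as it is quiet, Lemmas 3 and 4 apply. The pulses stay at zero until the clock is ready, and afterwards the registers follow the orbit of $z^0$. By Lemma 2, $|z_i-z_i^0|\le2B$ throughout. Also $G_0^+=G_0^-$, and the sums $G_i^++G_i^-$ stay equal to one another. Each row group therefore has mass at least

$$
\frac{S-12000}{2d+2}-B=4 .
$$

The column groups together hold at least $S-6001$, divided almost equally among their members. So all group members stay bounded away from zero, and every guard has $\varphi<0$. No alarm or filler can leave zero, and play stays quiet forever. In particular, neither player uses $h$ again. ■

## 7 Future Work

Three questions remain. First, Theorem 1 concerns continuous time, the setting of the original conjecture. Discretization destroys the exactness of Lemma 4, so the proof does not cover decreasing step sizes or sampled actions.

Second, our games contain many identical actions and depend on exact relations among payoffs. We do not know whether the guarantee can be computed for almost every game.

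Third, the number of actions grows with the machine. The two-action case is understood, and it would be interesting to know whether some fixed size is already undecidable.

## 8 Conclusion

Marginal best response, correlated equilibrium, and Nash equilibrium each assign a computable worst value to a game. It is natural to expect the guarantee of a simple learning algorithm to be one of these values, or the value of some further solution concept of the same kind.

For IGA there is no such concept. Potentials give valid lower bounds, and in particular classes of games they can give the exact answer. In general, however, deciding whether two gradient learners are assured their equilibrium rewards is at least as hard as the halting problem, even when strict dominance alone solves the game.

## Bibliography

Ahunbay, M. Ş. and Bichler, M. (2025). Semicoarse Correlated Equilibria and LP-Based Guarantees for Gradient Dynamics in Normal-Form Games. arXiv:2502.20466.

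Ahunbay, M. Ş., Zheng, W., and Lin, T. (2026). Gradient Dynamics in First-Price Auctions: Iterative Strategy Elimination via Cubic Potentials. arXiv:2606.05108.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-Regret Learning in Games is Turing Complete. In *ACM Conference on Economics and Computation*. arXiv:2202.11871.

Bennett, C. H. (1973). Logical Reversibility of Computation. *IBM Journal of Research and Development* 17, 525-532.

Blondel, V. D., Bournez, O., Koiran, P., and Tsitsiklis, J. N. (2001). The Stability of Saturated Linear Dynamical Systems Is Undecidable. *Journal of Computer and System Sciences* 62, 442-462.

Dupuis, P. and Nagurney, A. (1993). Dynamical Systems and Variational Inequalities. *Annals of Operations Research* 44.

Hooper, P. K. (1966). The Undecidability of the Turing Machine Immortality Problem. *Journal of Symbolic Logic* 31, 219-234.

Mertikopoulos, P. and Sandholm, W. H. (2016). Learning in Games via Reinforcement and Regularization. *Mathematics of Operations Research* 41, 1297-1324.

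Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moore, C. (1990). Unpredictability and Undecidability in Dynamical Systems. *Physical Review Letters* 64, 2354-2357.

Ostrovski, G. and van Strien, S. (2014). Payoff Performance of Fictitious Play. *Journal of Dynamics and Games* 1. arXiv:1308.4049.

Sandholm, W. H., Dokumacı, E., and Lahkar, R. (2008). The Projection Dynamic and the Replicator Dynamic. *Games and Economic Behavior* 64, 666-683.

Shapley, L. S. (1964). Some Topics in Two-Person Games. In *Advances in Game Theory*, Princeton University Press, 1-28.

Siegelmann, H. T. and Sontag, E. D. (1995). On the Computational Power of Neural Nets. *Journal of Computer and System Sciences* 50, 132-150.

Singh, S., Kearns, M., and Mansour, Y. (2000). Nash Convergence of Gradient Dynamics in General-Sum Games. In *Uncertainty in Artificial Intelligence*.

Soleymani, A., Farina, G., and Jaillet, P. (2026). Exact-Form Regret for Gradient Descent, Mirror Descent and Follow-the-Regularized-Leader. arXiv:2609.09466.

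Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Viossat, Y. (2008). Evolutionary Dynamics May Eliminate All Strategies Used in Correlated Equilibrium. *Mathematical Social Sciences* 56, 27-43. arXiv:0902.1964.

Zinkevich, M. (2003). Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *International Conference on Machine Learning*.

Zinkevich, M., Riley, P., Bowling, M., and Blum, A. (n.d.). Marginal Best Response, Nash Equilibria, and Iterated Gradient Ascent. Manuscript, Carnegie Mellon University.
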